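# Does the Order of the Learning Rates Matter in Online BP Training?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online backpropagation (BP) is usually analyzed with learning rates that are square summable but not summable. It has been asserted that, for an analytic sigmoid activation function, bounded weights then converge as long as the ratio of consecutive rates tends to one. We disprove this assertion for every analytic sigmoid by means of two theorems. The first realizes an arbitrary polynomial degeneracy, to any finite order, in the error function of a two-class problem for a network with two hidden neurons (the realization theorem). The second is an analog of Riemann's theorem on conditionally convergent series (the rearrangement theorem). It provides a training set, an open set of initial weights, and an arc of stationary points such that every compact subarc is the limit set of the weights under some permutation of the rates $K/m^\alpha$. The ratio of consecutive permuted rates tends to one, and the weights stay bounded. The same behavior occurs with positive probability under random reshuffling.**

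***Index Terms*—Analytic activation function, backpropagation (BP), learning rate, online training, rearrangement, strong convergence.**

## I. Introduction

Feedforward networks are commonly trained by online BP, which corrects the weights after each training example. One pass through the examples with learning rate $\eta_m$ differs from a batch gradient step by $O(\eta_m^2)$. It is therefore customary to require $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$, so that these differences have a finite sum. Neither requirement depends on the order in which the rates are used. We ask whether the convergence of the weights does.

Convergence of the gradient to zero, called weak convergence, is well understood [1]–[4]. Xu, Zhang, and Jing [1] proved it for bounded weights under the two requirements above and $\eta_m/\eta_{m+1}\to1$. They also proved convergence of the weights, called strong convergence, when the stationary set is countable. In [1, Remark 3] they inferred strong convergence for every analytic sigmoid. That inference is not justified, since a nonconstant analytic function of several variables can have a continuum of stationary points.

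Later analyses handle such continua through the Łojasiewicz inequality. For batch training, the results of [5] give convergence of bounded weights in any order of the rates. Stochastic gradient training was treated in [6]. For cyclic and randomly reshuffled training, Li, Milzarek, and Qiu [7, Corollary 3.8] proved convergence of bounded iterates with the decreasing rates $K/m^\alpha$, $1/2<\alpha\le1$; see also [9]. The framework of [8] allows general rates satisfying

$$\sum_m\eta_m\Big(\sum_{k\ge m}\eta_k^3\Big)^{\mu}<\infty\quad\text{for some }\mu\in(0,1).\tag{1}$$

Condition (1), however, depends on the order of the rates, so these results do not decide the assertion of [1]. The published examples of nonconvergence known to us do not decide it either. They use smooth functions whose gradient flow already fails to converge [5], [10], nonsmooth functions [11], or independent sampling on a plateau [12].

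In this paper, we show that the order does matter, and that the assertion of [1] fails in the following strong sense: 1) it fails for every analytic sigmoid, including the logistic function, with two hidden neurons and two class labels; 2) it fails for a permutation of the standard rates $K/m^\alpha$, on an open set of initial weights; and 3) the limit set can be prescribed by the permutation alone. In particular, condition (1) cannot be replaced by square summability, even under random reshuffling.

Three known ideas enter the construction. The second-order expansion of an epoch is standard; see, e.g., [13]. Producing a net motion from small closed loops is the geometric phase of mechanics [14]. Turning a probability measure into equally weighted examples is a case of the averaging theorem of Seymour and Zaslavsky [15].

Section II fixes the model. Section III states the lemmas and the two theorems, Section IV proves them, and Section V lists the questions that remain.

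## II. Online BP Training With Rearranged Rates: A Formulation

We use networks with $p$ inputs, two hidden neurons, and one output. The weights are $w=(\omega,V)$, where $\omega\in\mathbb R^2$ and $V$ has rows $v_1,v_2\in\mathbb R^p$. The output for an input $\xi$ is

$$\zeta(w,\xi)=g\big(\omega_1g(v_1\cdot\xi)+\omega_2g(v_2\cdot\xi)\big).$$

A training set is a finite list $(\xi^j,O^j)$, $0\le j<J$, in which inputs may repeat. Put

$$E_j(w)=\tfrac12\big(O^j-\zeta(w,\xi^j)\big)^2,\qquad E=\sum_jE_j.$$

Online BP training is the iteration

$$w^{mJ+j+1}=w^{mJ+j}-\eta_m\nabla E_j(w^{mJ+j}),\qquad 0\le j<J,\quad m\ge0.\tag{2}$$

The $J$ steps with a given $m$ form an *epoch*. Under *random reshuffling*, each epoch uses an independent, uniformly random order of the examples. The assumptions of [1] are:

(A1) $g$ and $g'$ are bounded, and $g'$ is Lipschitz continuous;

(A2) the sequence $\{w^k\}$ is bounded;

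(A3) $\eta_m/\eta_{m+1}\to1$, $\sum\eta_m=\infty$, and $\sum\eta_m^2<\infty$.

Throughout, $g$ is an *analytic sigmoid*, meaning a real analytic, nonconstant, nondecreasing function on $\mathbb R$ that satisfies (A1). It is then strictly increasing, and the zeros of $g'$ are isolated. Write $g_\pm=g(\pm\infty)$. A training set is *two-class* if all its labels belong to $\{g_-,g_+\}$. For the logistic function, these labels are $0$ and $1$.

Fix $K>0$ and $\alpha\in(1/2,1]$. A *rearrangement* is a sequence $\{\eta_m\}$ in which each number $K/k^\alpha$, $k=1,2,\ldots$, occurs exactly once. We call it *admissible* if $\eta_m/\eta_{m+1}\to1$ and it becomes decreasing after deletion of a subsequence with finite sum.

*Remark 1:* Every admissible rearrangement satisfies (A3).

## III. Main Results

### A. Realization of Degenerate Error Functions

For $\lambda\ne0$ and $t\in\mathbb R^2$, let

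$$\Phi(t)=g\big(\lambda g(t_1)+\lambda g(t_2)\big),\qquad \ell_\pm(t)=\tfrac12\big(g_\pm-\Phi(t)\big)^2.$$

The first lemma collects what we need from the activation function.

*Lemma A1:* There is a $\lambda\neq0$, depending only on $g$, such that:

i) the six functions $g(t_i)$ and $t_jg'(t_i)$, $i,j\in\{1,2\}$, are linearly independent;

ii) the matrices $\nabla^2\ell_\pm(t)$, $t\in\mathbb R^2$, generate all symmetric $2\times2$ matrices as a convex cone;

iii) $\partial_1^k\ell_+$ takes both signs for every $k\ge2$;

iv) $\partial_1^3\ell_+$ and $\partial_1\|\nabla\ell_+\|^2$ are linearly independent.

We fix this $\lambda$. The training inputs will be specified through their moments. For $a\in\mathbb R^d$, let $\iota_k(a)=(a,a^{\otimes2},\ldots,a^{\otimes k})$, an element of the direct sum of the spaces of symmetric tensors of orders $1,\ldots,k$. Let $\mathcal M_k$ be the interior of the convex hull of $\iota_k(\mathbb R^d)$.

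*Lemma A2:* The following hold.

i) Every element of $\mathcal M_{k-1}$ extends to an element of $\mathcal M_k$.

ii) $\mathcal M_k$ is preserved by addition of $(0,\ldots,0,a^{\otimes k})$, for every $a$.

iii) Each element of $\mathcal M_k$ is, for all sufficiently large $n$, the average of $n$ points of $\iota_k(\mathbb R^d)$.

Now take $p=d+2$ with $d\ge3$. Let $B$ consist of the first two columns of $V$, and let $x,x'\in\mathbb R^d$ be the remaining parts of $v_1,v_2$. Let $w^*$ be the point $\omega=(\lambda,\lambda)$, $B=I$, $x=x'=0$. Together with $x$, the vector

$$\sigma=(\omega_1-\lambda-\lambda x_1,\ \omega_2-\lambda-\lambda x_2,\ B-I,\ x')$$

gives affine coordinates centered at $w^*$.

*Theorem A:* Let $P$ be a polynomial on $\mathbb R^d$ without terms of degree at most two, and let $k_0\ge3$. There are a two-class training set and a constant $Q>0$ such that, near $w^*$,

$$E=E(w^*)+QP(x)+\tilde P(x)+\big\langle S(w)(\sigma-\psi(x)),\,\sigma-\psi(x)\big\rangle.\tag{3}$$

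Here $\tilde P,\psi,S$ are analytic, $\tilde P=O(\|x\|^{k_0+1})$, $\psi=O(\|x\|^2)$, and $S$ is positive definite. Moreover,

$$\frac{\partial}{\partial x_d}\sum_j\|\nabla E_j\|^2<0\quad\text{at }w^*.\tag{4}$$

### B. Rearrangement of the Learning Rates

We first describe the mechanism. At distance about $r$ from an arc of stationary points, the error function will have three narrow channels of length about $r^2$. Their ends are only about $r^{12}$ apart. A group of postponed rates with $\sum\eta^2$ of order $r^{12}$ lifts the weights from one channel into the next. Two such groups complete a loop, which advances the weights by about $r^4$ along the arc. For $r_n=n^{-1/4}$, the costs $r_n^{12}$ are summable and the advances $r_n^4$ are not.

*1) The arc.* For $q\in\mathbb R^4$ and $u\in\mathbb R^2$, put

$$F(q,u)=\lambda(1+q_1)g(u_1+q_3)+\lambda(1+q_2)g(u_2+q_4).$$

The function $g''/g'$ is not constant, since $g$ is neither convex nor concave. We can thus choose $u_1^*$ and then $u_2^*$ so that, with $F^*=F(0,u^*)$, the numbers

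$$g'(u_1^*),\quad (g''/g')'(u_1^*),\quad g'(u_2^*),\quad F^*,\quad g'(F^*)$$

are nonzero and $g(F^*)$ is a rational convex combination of $g_-$ and $g_+$. Define

$$z(u)=\int_{u_1^*}^{u_1}\frac1{g'}-\int_{u_2^*}^{u_2}\frac1{g'}.$$

The Jacobian of $u\mapsto(z(u),F(0,u))$ is $\lambda\big(g'(u_2)/g'(u_1)+g'(u_1)/g'(u_2)\big)\neq0$. Hence $z$ parametrizes the curve $F(0,u)=F^*$ near $u^*$. Write it as $u(z)$, $|z|\le3\delta$, and put $\kappa(z)=(g''/g')(u_1(z))$. Since $u_1'(0)\ne0$, we have $\kappa'(0)\ne0$. For $i=1,2$, set

$$D_i(z)=\frac{\epsilon F^*\,\big(\kappa(z)-\kappa((-1)^i\delta)\big)}{60\lambda\,\big(g'(u_1(z))^2+g'(u_2(z))^2\big)}.\tag{5}$$

Choose $\epsilon=\pm1$ with $\epsilon F^*\kappa'(0)/\lambda<0$. For small $\delta$, both $D_1'$ and $D_2'$ are negative on $[-3\delta,3\delta]$. Fix such a $\delta$. Note that $D_1(-\delta)=D_2(\delta)=0$, and put $D_0=0$.

*2) The polynomial.* Take $d=6$ and write

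$$\rho=x_5,\quad y=x_6,\quad\theta=(x_1,x_2,x_3)/\rho^2,\quad\tau=x_4/\rho^2,\quad\phi=y/\rho^{12}.$$

Let $e=(1,1,0)$ and $f_i=\epsilon\,(-\kappa((-1)^i\delta),0,1)$. *Channel* $i$ is the curve $\theta=\gamma_i(\tau)$, $\phi=\phi_i(\tau)$, with *bottom* at $\tau=\tau_i$, where

$$\begin{aligned}
&\gamma_0=0,&&\phi_0=3\tau,&&\tau_0=0,\\
&\gamma_i=\tau(1-\tau)(e+\tau f_i),&&\phi_i=i,&&\tau_i=1\qquad(i=1,2).
\end{aligned}$$

Put $\nu_i=(\theta-\gamma_i(\tau),\phi-\phi_i(\tau))$, and let $I_i\subset\mathbb R[\tau,\theta,\phi]$ be the ideal generated by its components. These ideals are pairwise comaximal. Indeed, $1\in I_1+I_2$, and for $i=1,2$ the ideal $I_0+I_i$ contains the coprime polynomials $3\tau-i$ and $\tau(1-\tau)$. Their cubes are then pairwise comaximal too. The Chinese remainder theorem gives polynomials $\Pi_i$ with $\Pi_i-1\in I_i^3$ and $\Pi_i\in I_k^3$ for $k\ne i$.

For an integer $N$, put $M=2N$ and

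$$h_0(\rho)=\frac{\rho^{M+2}}{M+2},\qquad h_1(\rho)=h_2(\rho)=-\frac{\rho^{M+1}}{M+1},$$

$$P=\sum_{i=0}^2\Pi_i\cdot\Big[\rho^N\big(\|\nu_i\|^2+\rho(\tau-\tau_i)^2\big)+h_i(\rho)\Big].\tag{6}$$

Fix $N\ge26$ so large that $N(2\alpha-1)\ge2$ and $P$ is a polynomial in $x$ divisible by $\rho^3$.

*3) The training set.* Apply Theorem A to $P$ with $k_0=M+4$, and append a ninth input, equal to zero, to every example. Let $u_1,u_2$ be the weights leaving this input. Then add *extra examples* with one common input $\xi$, whose fifth and ninth entries are one and whose other entries are zero. Give them labels $g_\pm$ with mean $g(F^*)$. Their output is $g(F(q,u))$, where

$$q=(\omega_1/\lambda-1,\ \omega_2/\lambda-1,\ x_3,\ x_3').$$

Their total error is a constant plus a positive multiple of $(g(F)-g(F^*))^2$.

Let $w_z=(w^*,u(z))$ and $s=(\sigma-\psi(x),F-F^*)$. Near the arc $\{w_z\}$, the functions $(x,s,z)$ are analytic coordinates, and

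$$E=\text{const}+QP(x)+\tilde P(x)+R(w),\qquad R=\langle\hat S(w)s,s\rangle,\tag{7}$$

with $\hat S$ analytic and positive definite. In particular, each $w_z$ is stationary.

For an order $\pi$ of the examples, define

$$b_\pi(w)=\sum_{j\text{ before }k}\langle\nabla\partial_yE_k(w),\nabla E_j(w)\rangle .$$

*Lemma B1:* Uniformly on bounded sets, an epoch with a small rate $\eta$ and order $\pi$ produces the increments

$$\Delta w=-\eta\nabla E+O(\eta^2),\qquad\Delta y=-\eta\,\partial_yE+\eta^2b_\pi+O(\eta^3).\tag{8}$$

The average of $b_\pi(w_z)$ over all orders is a positive number independent of $z$. There is also a single order for which $b_\pi(w_z)$ is positive and independent of $z$.

We list the examples in that order. The next lemma is a perturbed form of Łojasiewicz's length estimate.

*Lemma B2:* Let $\Lambda$ be $C^1$, and let $\mu,\varepsilon>0$. Suppose that along a Lipschitz path $w(t)$, $0\le t\le T$, we have $\|\nabla\Lambda\|^2\ge\mu\Lambda\ge0$ and $\|\dot w+\nabla\Lambda\|\le\varepsilon$. Then, writing $\Lambda(t)=\Lambda(w(t))$,

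$$\Lambda(t)\le e^{-\mu t/2}\Lambda(0)+\frac{\varepsilon^2}\mu,\qquad\int_0^T\|\nabla\Lambda\|\,dt\le4\sqrt{\Lambda(0)/\mu}+2\varepsilon T.$$

For small $r>0$, a point is *at rest in channel $i$ at scale $r$* if

$$|z|<2\delta,\qquad|\rho-r|<2r^{5/3},\qquad\|s\|+\|\nu_i\|+|\tau-\tau_i|<r^{12}.\tag{9}$$

Let exactly one of $i',i\in\{0,1,2\}$ be zero. A *stage* $i'\to i$ has *height* $H=\phi_i(\tau_{i'})-\phi_{i'}(\tau_{i'})$. Thus, for $i=1,2$, the stage $0\to i$ has height $i$ and the stage $i\to0$ has height $3-i$. A stage at scale $r$ starts at rest in channel $i'$, say with $\rho=\rho_0$ and $z=z_0$, and consists of two groups of epochs. The first, the *burst*, satisfies

$$\sum\eta=O(r^5),\quad\sum\eta^2=O(r^{12}),\quad\sum\eta^2b_\pi(w_{z_0})=Hr^{12}+O(r^{38/3}).\tag{10}$$

The second, the *quiet run*, satisfies

$$\max\eta\le r^{M+4},\qquad T_i\le\sum\eta\le T_i+1,\qquad T_i:=\frac{r^2}{Q|h_i'(r)|}.\tag{11}$$

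The order $\pi$ may vary between epochs. In the next two lemmas, $r$ is sufficiently small, and the implied constants depend only on the construction above and the constants in (10).

*Lemma B3:* During a stage $i'\to i$, the weights stay within $O(r)$ of $w_{z_0}$. At its end, $\|s\|+\|\nu_i\|+|\tau-\tau_i|\le r^{13}$ and

$$\rho=\rho_0-r^2\frac{h_i'(\rho_0)}{|h_i'(r)|}+O(r^3).\tag{12}$$

*Lemma B4:* At the end of the same stage, $z=z_0+r^4D_i(z_0)+O(r^{9/2})$.

It remains to supply the stages with the given rates.

*Lemma B5:* Let $\beta>0$, $r_n=n^{-1/4}$, and $n_0$ be sufficiently large. For every sequence $i_n\in\{1,2\}$, $n\ge n_0$, there is an admissible rearrangement of the following form. It begins with a finite segment independent of $\{i_n\}$. Then, for each $n\ge n_0$ and with $r=r_n$, come a block of height $i_n$, a run satisfying (11) for $i=i_n$, a block of height $3-i_n$, and a run satisfying (11) for $i=0$. Here a block of height $H$ satisfies

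$$\max\eta=O(r^7),\qquad\sum\eta=O(r^5),\qquad\beta\sum\eta^2=Hr^{12}+O(r^{14}),\tag{13}$$

with constants independent of $n_0$ and $\{i_n\}$.

These lemmas yield our main result.

*Theorem B:* Let $g$ be any analytic sigmoid, $K>0$, and $1/2<\alpha\le1$. For the network with nine inputs and two hidden neurons, there are a two-class training set, an embedded analytic arc $\{w_z:|z|<\delta\}$ of stationary points, and a nonempty open set $\mathcal W$ of weights with the following property. Whenever $-\delta<z_-\le z_+<\delta$, there is an admissible rearrangement of $\{K/m^\alpha\}$ such that, for every $w^0\in\mathcal W$, the sequence (2) is bounded and its set of limit points is exactly

$$\{w_z:z_-\le z\le z_+\}.$$

In particular, (A1)–(A3) do not imply strong convergence for any analytic sigmoid.

Under random reshuffling, with the same training set and arc, there are likewise an open set and rearrangements for which this conclusion holds with positive probability from every initial point of that set.

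*Remark 2:* Theorem B is consistent with the weak convergence theorem of [1], and with its strong convergence theorem for countable stationary sets. The points $w_z$ are not local minimizers: at the bottom of channel 1 with $s=0$, (7) gives $E-E(w_z)=Qh_1(\rho)+O(\rho^{M+5})<0$ for small $\rho>0$. The training set is specially constructed, and we make no claim about typical data.

## IV. Proofs of Results

The letters $c$ and $C$ denote positive constants that may change from line to line.

*Proof of Lemma A1:* We use the following fact.

$(*)$ If $f$ is smooth, bounded, and nonconstant on $\mathbb R$, then $f^{(k)}$ takes both signs for each $k\ge2$.

Indeed, if $f^{(k)}\ge0$, every forward difference of $f$ of order $k-2$ is convex and bounded, hence constant. Then $f^{(k-2)}$ is constant and $f$ is a bounded polynomial, a contradiction. The same applies to $-f$. Statement iii) follows at once, for any $\lambda\ne0$.

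For i), suppose that $\sum_iA_ig(t_i)+\sum_{i,j}A_{ij}t_jg'(t_i)=0$. Applying $\partial_1\partial_2$ gives $A_{12}g''(t_1)+A_{21}g''(t_2)=0$, so $A_{12}=A_{21}=0$. Then $A_ig(t_i)+A_{ii}t_ig'(t_i)$ is constant, so $(A_i+kA_{ii})g^{(k)}(0)=0$ for all $k\ge1$. Since $g$ is not a polynomial, $A_i=A_{ii}=0$.

Put $L=\frac12(g_+-g)^2$. By $(*)$, $L''(S_0)<0$ for some $S_0\ne0$. Choose $t_0\in\mathbb R$ with $g(t_0)g'(t_0)\ne0$, and set $\lambda=S_0/(2g(t_0))$. Then $\partial_1\partial_2\ell_+(t_0,t_0)<0$. On the other hand, write

$$\Phi(t)=\chi_+(t)g_++\chi_-(t)g_-,\qquad\chi_++\chi_-=1,\quad\chi_\pm>0.\tag{14}$$

Then $\sum_\pm\chi_\pm\partial_1\partial_2\ell_\pm=\partial_1\Phi\,\partial_2\Phi$, which is positive somewhere. Thus both signs occur among the values of $\partial_1\partial_2\ell_\pm$.

Since $g'$ is integrable and Lipschitz, it tends to zero at $+\infty$. By the mean value theorem, $g''$ also tends to zero along some sequence tending to $+\infty$. As $t_2$ follows this sequence, $\partial_2\ell_+$, $\partial_1\partial_2\ell_+$, and $\partial_2^2\ell_+$ tend to zero. Also, $\partial_1\ell_+\to f'$ and $\partial_1^2\ell_+\to f''$, where $f(t_1)=L(\lambda g(t_1)+\lambda g_+)$ is bounded and nonconstant.

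If ii) fails, separation gives $(A_1,A_2,A_3)\ne0$ with

$$(A_1\partial_1^2+A_2\partial_2^2+A_3\partial_1\partial_2)\ell_\pm\ge0\quad\text{everywhere}.$$

The above limit gives $A_1f''\ge0$, so $A_1=0$ by $(*)$. By symmetry $A_2=0$. The signs of the mixed derivatives then force $A_3=0$, a contradiction.

If iv) fails, some nontrivial combination $A_1\partial_1^2\ell_++A_2\|\nabla\ell_+\|^2$ is independent of $t_1$. Then $A_1f''+A_2f'^2$ is constant. The constant is zero, as $f'$ and $f''$ tend to zero along the same sequence. Hence either $f''$ does not change sign or $f'=0$, and both are impossible. ∎

*Proof of Lemma A2:* The set $\iota_k(\mathbb R^d)$ lies in no affine hyperplane, so its convex hull has nonempty interior. A linear map takes the relative interior of a convex set onto the relative interior of its image [16, Theorem 6.6]. This gives i).

For ii), let $\mu\in\mathcal M_k$ and define $\mu_\varepsilon$ by

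$$\mu+(0,\ldots,0,a^{\otimes k})=(1-\varepsilon)\mu_\varepsilon+\varepsilon\,\iota_k(\varepsilon^{-1/k}a).$$

As $\varepsilon\downarrow0$, we have $\mu_\varepsilon\to\mu$. So $\mu_\varepsilon$ is eventually an interior point, and so is the right-hand side.

For iii), the tangent vectors of $\iota_k$ span the whole space, because a polynomial with zero gradient is constant. Hence, for some $n_1$, the sum of $n_1$ copies of $\iota_k$ is a submersion somewhere, and its image contains a ball with center $o$ and radius $\varepsilon$. The sums of $ln_1$ points then cover the ball with center $lo$ and radius $l\varepsilon$.

Take a finite set $\mathcal F\subset\iota_k(\mathbb R^d)$ with $\mu$ interior to $\operatorname{conv}\mathcal F$. By rounding coefficients, each point of $n'\operatorname{conv}\mathcal F$ is within a distance $C$, independent of $n'$, of a sum of $n'$ points of $\mathcal F$. Fix $l>C/\varepsilon$. For large $n$, we have $n\mu-lo\in(n-ln_1)\operatorname{conv}\mathcal F$. Therefore $n\mu$ is a sum of $n$ points of $\iota_k(\mathbb R^d)$. ∎

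*Proof of Theorem A:* By Lemma A1 i), the differentials at $w^*$ of $\zeta(\cdot,(t,0))$ with respect to $(\omega,B)$ span $\mathbb R^6$. This property, and properties ii)–iv) for $k\le k_0$, already hold when $t$ is restricted to a suitable finite set $\mathcal T$. They survive small perturbations of $\mathcal T$. We may therefore assume that $g'(t_1)\ne0$ and that the numbers $\chi_\pm(t)$ of (14) are rational for $t\in\mathcal T$. Put

$$\bar a(t)=-\big(g(t_1),g(t_2),0,\ldots,0\big)/g'(t_1).$$

For finitely supported probability measures $\mu_{t,\pm}$ on $\mathbb R^d$, consider

$$\mathcal E(w)=\sum_{t\in\mathcal T,\pm}\chi_\pm(t)\int\tfrac12\big(g_\pm-\zeta(w,(t,\bar a(t)+a))\big)^2\,d\mu_{t,\pm}(a).$$

The Taylor term of degree $k$ of the integrand at $w^*$ is a polynomial in $a$ of degree at most $k$. Its part of degree $k$ in $a$ is

$$\frac1{k!}\big((a\cdot x)\partial_1+(a\cdot x')\partial_2\big)^k\ell_\pm(t).\tag{15}$$

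Thus the $k$-jet of $\mathcal E$ depends only on the moments of order at most $k$. We choose these moments successively.

*Orders one and two.* Give $\mu_{t,\pm}$ mean zero and covariance $c_{t,\pm}I$, where $c_{t,\pm}>0$ and

$$\sum_{t,\pm}\chi_\pm(t)c_{t,\pm}\nabla^2\ell_\pm(t)=\operatorname{diag}(0,1).$$

Such coefficients exist: subtract $\sum\chi_\pm\nabla^2\ell_\pm$ from the right-hand side and apply ii). The resulting moment vectors lie in $\mathcal M_2$, since the covariances are positive definite. By (14), $\mathcal E$ has no linear term at $w^*$, and its quadratic term is

$$\tfrac12\sum_{t\in\mathcal T}(d\zeta_t)^2+\tfrac12\|x'\|^2,\tag{16}$$

where $d\zeta_t$ is the differential of $\zeta(\cdot,(t,\bar a(t)))$ at $w^*$. On $\sigma=0$, this differential is a multiple of

$$x_1g(t_1)+x_2g(t_2)+g'(t_1)\,x\cdot\bar a(t)=0.$$

So (16) depends only on $\sigma$. Setting $x=0$ and using the spanning property shows that it is positive definite in $\sigma$.

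By the implicit function theorem, $\mathcal E(x,\cdot)$ has an analytic local minimizer $\psi(x)=O(\|x\|^2)$. The reduced function $\mathcal E_{\rm red}(x)=\mathcal E(x,\psi(x))-\mathcal E(w^*)$ is $O(\|x\|^3)$.

Suppose $\mathcal E$ is changed by a form $Y(x,\sigma)$ of degree $k\ge3$, possibly zero, plus higher terms. The difference of the two minima lies between the values of this change at the two minimizers. Both minimizers are $O(\|x\|^2)$. Hence $\mathcal E_{\rm red}$ changes by $Y(x,0)+O(\|x\|^{k+1})$.

*Orders $3\le k\le k_0$.* Extend the moments already chosen to $\mathcal M_k$. By Lemma A2 ii), we may add $a^{\otimes k}$ to the top moment of $\mu_{t,+}$. By (15), this adds

$$\chi_+(t)\,\partial_1^k\ell_+(t)\,(a\cdot x)^k/k!$$

to the $k$-jet of $\mathcal E_{\rm red}$. Both signs are available by iii), and the powers $(a\cdot x)^k$ span all forms of degree $k$. Finitely many additions therefore make the $k$-jets of $\mathcal E_{\rm red}$ and $P$ agree.

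At $k=3$ we make one further adjustment. For an example with input $\xi=(t,\bar a(t)+a)$ and label $g_\pm$, differentiation at $w^*$ gives

$$\partial_{x_d}\|\nabla E_j\|^2=a_d\big(A_{t,\pm}+\|\xi\|^2\,\partial_1\|\nabla\ell_\pm\|^2(t)\big),$$

where $A_{t,\pm}$ comes from $\nabla_\omega E_j$ and does not depend on $a$. This is a polynomial of degree at most three in $a$. Let $Z$ be its integral against $\sum\chi_\pm\mu_{t,\pm}$.

As three is odd, we may add $\varepsilon_t(0,\ldots,0,1)^{\otimes3}$ to the third moment of $\mu_{t,+}$ for arbitrary real $\varepsilon_t$. The 3-jet of $\mathcal E_{\rm red}$ is unchanged if $\sum_t\varepsilon_t\chi_+\partial_1^3\ell_+=0$, while $Z$ changes by $\sum_t\varepsilon_t\chi_+\partial_1\|\nabla\ell_+\|^2$. By iv), we can make $Z<0$ without changing that jet. Higher moments do not affect $Z$.

*Equal weights.* Take $Q$ so that all the numbers $Q\chi_\pm(t)$ are large integers. By Lemma A2 iii), the chosen moments of $\mu_{t,\pm}$ are those of a list of $Q\chi_\pm(t)$ equally weighted points. These points define a two-class training set with $E=Q\mathcal E$. Taylor's formula in $\sigma$ about $\psi(x)$ gives (3), and $QZ<0$ is (4). ∎

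*Proof of Lemma B1:* Just before example $k$ is used, the weights equal $w-\eta\sum_{j\text{ before }k}\nabla E_j(w)+O(\eta^2)$. Expanding $\nabla E_k$ gives (8). At a point where $\sum_j\nabla E_j=0$, the average of $b_\pi$ is

$$\tfrac12\sum_{j\ne k}\langle\nabla\partial_yE_k,\nabla E_j\rangle=-\tfrac14\,\partial_y\sum_j\|\nabla E_j\|^2.$$

The errors of the extra examples do not depend on $y$, and those of the original examples do not depend on $u$. By (4), the average at $w_z$ is positive and independent of $z$.

The same identity applies to the original examples alone, so one of their orders gives a positive value at $w^*$. Placing the extra examples last leaves that value unchanged. ∎

*Proof of Lemma B2:* Put $G=\|\nabla\Lambda\|$. Then

$$\dot\Lambda\le-G^2+\varepsilon G\le\tfrac12(\varepsilon^2-G^2)\le\tfrac12(\varepsilon^2-\mu\Lambda),$$

which gives the first estimate. The function $W=(\mu\Lambda+\varepsilon^2)^{1/2}$ satisfies $\varepsilon\le W\le G+\varepsilon$. Therefore

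$$\dot W\le\frac\mu4\Big(\varepsilon-\frac{G^2}{G+\varepsilon}\Big)\le\frac\mu4(2\varepsilon-G).$$

Integrate, and use $W(0)-W(T)\le\sqrt{\mu\Lambda(0)}$. ∎

*Proof of Lemma B3:* Partial derivatives of functions of $w$ refer to the affine coordinates $(x,\sigma,u)$. Their norm is equivalent to that of the Euclidean gradient, and $\partial_\rho,\partial_y$ are components of that gradient.

The derivative of $s$ in $(\sigma,u)$ is surjective along the arc. Moreover, $\partial_\rho s$ and $\partial_ys$ are $O(\|x\|)$, since $F$ depends on neither $\rho$ nor $y$. Thus, when $\|x\|+\|s\|=O(r)$, (7) gives, for any smooth function $Y$ of $x$ alone,

$$\|\nabla(Y+R)\|\ge c\big(\|\nabla Y\|+\|s\|\big),\qquad|\partial_\rho R|+|\partial_yR|\le Cr\|s\|.\tag{17}$$

For the first inequality, the derivatives in $(\sigma,u)$ have norm at least $c\|s\|$, while $\|\nabla R\|\le C\|s\|$. Also, when $\rho$ is comparable to $r$ and $(\tau,\theta,\phi)$ is bounded,

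$$\|\nabla P\|=O(r^{N-12}),\qquad\|\nabla\tilde P\|=O(r^{M+4}).\tag{18}$$

*Step 1: The burst.* Initially $\|\nabla E\|=O(r^{12})$. Let $X$ be the largest displacement at the end of an epoch so far. As long as the weights remain in a fixed bounded neighborhood, (8) and (10) give $X\le Cr^5(r^{12}+X)+Cr^{12}$. By induction, $X=O(r^{12})$ throughout the burst. Since $b_\pi(w)=b_\pi(w_{z_0})+O(r)$, (8) and (10) also give

$$\Delta y=Hr^{12}\big(1+O(r^{2/3})\big).$$

Hence $\phi$ increases by $H+O(r^{2/3})$, whereas $\tau$ and $\theta$ change by $O(r^{10})$. All the $\gamma_i$ vanish at $0$ and $1$. By the definition of $H$, after the burst

$$\|\nu_i\|=O(r^{2/3}),\quad\tau=\tau_{i'}+O(r^{10}),\quad\|s\|+|\rho-\rho_0|+|z-z_0|=O(r^{12}).\tag{19}$$

During the quiet run, join the ends of the epochs linearly, giving an epoch with rate $\eta$ the duration $\eta$. This defines a path $w(t)$, $0\le t\le T$, with $cr^{2-M}\le T\le Cr^{1-M}$. We make all estimates up to its first exit from the tube

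$$|z|<3\delta,\quad|\rho-r|<3r^{5/3},\quad|\tau-\tau_i|<2,\quad\|\nu_i\|<2r^{1/2},\quad\|s\|<r^{11},\tag{20}$$

and show that they exclude an exit. In the tube,

$$\dot w=-\nabla E+O(r^{M+4})=-\nabla(QP+R)+O(r^{M+4}).\tag{21}$$

*Step 2: The interval $[0,1/r]$.* By (17) and (18), Lemma B2 applies to $R$ with $\mu=c$ and $\varepsilon=Cr^{N-12}$. As $N\ge26$, it gives $R=O(r^{24})$ and $\int\|\nabla R\|=O(r^{12})$. So the path has length $O(r^{12})$. By (17),

$$|\dot y|\le Cr\|\nabla R\|+Cr^{N-12},$$

and $y$ changes by only $O(r^{13})$. Thus $\phi$ changes by $O(r)$, (19) remains valid, and no exit occurs. At time $1/r$, Lemma B2 gives $R=O(r^{2N-24})=o(r^{N+1})$.

*Step 3: The interval $[1/r,T]$.* Write $\nu=\nu_i$. By (6), $P=h_i(\rho)+\rho^NU$, where

$$U=\|\nu\|^2+\rho(\tau-\tau_i)^2+U_3$$

and $U_3$ is a polynomial in $(\rho,\tau,\nu)$ whose monomials have degree at least three in $\nu$. Put $G=\|\nu\|+r|\tau-\tau_i|$. In the tube,

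$$U=(1+o(1))\big(\|\nu\|^2+r(\tau-\tau_i)^2\big),\qquad G^2\ge crU,\qquad U\le CG.\tag{22}$$

The gradient of $U$ in $(\tau,\nu)$, and hence in $(\tau,\theta,\phi)$, has norm comparable to $G$. The chain rule gives

$$\|\nabla_x(\rho^NU)\|\ge cr^{N-2}G,\qquad|\partial_\rho(\rho^NU)|\le Cr^{N-1}G.$$

Together with (17), these show that $\Lambda=Q\rho^NU+R$ satisfies

$$\|\nabla\Lambda\|^2\ge cr^{N-3}\Lambda,\qquad|\partial_\rho\Lambda|\le Cr\|\nabla\Lambda\|.\tag{23}$$

By Step 2, $\Lambda=(1+o(1))Qr^{N+1}$ at time $1/r$. Apply Lemma B2 with $\mu=cr^{N-3}$ and $\varepsilon=C|h_i'(r)|$. Since $\varepsilon T=O(r^2)$ and $\varepsilon^2/\mu=O(r^{3N})$, we obtain

$$\Lambda\le(1+o(1))Qr^{N+1},\qquad\int\|\nabla\Lambda\|=O(r^2),\qquad\int\|\dot w\|=O(r^2).\tag{24}$$

The first bound and (22) keep $\tau,\nu,s$ strictly within the limits (20). The last bound does the same for $\rho$ and $z$. So no exit occurs.

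Because $\mu T\ge cr^{-N-1}$, the final value of $\Lambda$ is $O(r^{3N})$. Hence, at the end, $\|s\|+\|\nu\|+|\tau-\tau_i|=O(r^{N-1})\le r^{13}$.

Finally, $\dot\rho=-Qh_i'(\rho)-\partial_\rho\Lambda+O(r^{M+4})$. The last two terms contribute $O(r^3)$, by (23) and (24). Also $h_i'(\rho)=h_i'(\rho_0)(1+O(r))$, because $\rho-\rho_0=O(r^2)$. Integration gives (12).

The weights inside any epoch of the stage are within $O(r^5)$ of its starting point. All weights therefore stay within $O(r)$ of $w_{z_0}$. ∎

*Proof of Lemma B4:* The burst changes $z$ by $O(r^{12})$. We have shown that the quiet run has length $O(r^2)$ and stays in (20). Along it, $q=O(r^2)$ and $u=u(z_0)+O(r^2)$.

The error depends on $u$ only through $F$. By (21), $\dot u$ is a multiple of $\partial_uF$ up to $O(r^{M+4})$. Using $\dot F=\partial_qF\cdot\dot q+\partial_uF\cdot\dot u$, we find

$$\dot z=A(q,u)\big(\dot F-\partial_qF\cdot\dot q\big)+O(r^{M+4}),\qquad A=\frac{\nabla z\cdot\partial_uF}{\|\partial_uF\|^2}.\tag{25}$$

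Here

$$\nabla z\cdot\partial_uF=\lambda(1+q_1)\frac{g'(u_1+q_3)}{g'(u_1)}-\lambda(1+q_2)\frac{g'(u_2+q_4)}{g'(u_2)},$$

so $A(0,u)=0$. Let $\mathbf a=\partial_qA$ and $\mathbf b=\partial_qF$ at $(0,u(z_0))$. Along the run, $A=\mathbf a\cdot q+O(r^4)$ and $\partial_qF=\mathbf b+O(r^2)$. Integrating (25) gives

$$\Delta z=\int(\mathbf a\cdot q)\,dF-\int(\mathbf a\cdot q)\,d(\mathbf b\cdot q)+O(r^5).\tag{26}$$

Since $|F-F^*|<r^{11}$, integration by parts bounds the first integral by $O(r^{13})$.

Regard $\mathbb R^3$ as $\mathbb R^3\times\{0\}\subset\mathbb R^4$. Then $q-(x_1,x_2,x_3)$ is a linear function of $\sigma=\psi(x)+O(r^{11})$. All components of $x$ except $\rho$ are $O(r^2)$. Consequently, for a fixed vector $q^0$,

$$q=\hat q+O(r^{5/2}),\qquad\hat q=r^2\big(\gamma_i(\tau)+q^0\big).$$

The total variation of $\tau=x_4/\rho^2$ is $O(1)$. So both $q$ and $\hat q$ have size and total variation $O(r^2)$. By another integration by parts, replacing $q$ by $\hat q$ changes the second integral in (26) by $O(r^{9/2})$.

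The integral for $\hat q$ depends only on the initial and final values of $\tau$, which are within $O(r^{10})$ of $\tau_{i'}$ and $\tau_i$. It vanishes for $i=0$. For $i=1,2$, the term $q^0$ contributes nothing over $[0,1]$, because $\gamma_i$ is a closed loop. Direct calculation gives

$$\mathbf a\cdot e=0,\qquad\mathbf b\cdot e=F^*,\qquad F^*\,\mathbf a\cdot f_i=60D_i(z_0).$$

Hence

$$\int_0^1(\mathbf a\cdot\gamma_i)\,d(\mathbf b\cdot\gamma_i)=60D_i(z_0)\int_0^1\tau^2(1-\tau)(1-2\tau)\,d\tau=-D_i(z_0).$$

Substitution in (26) completes the proof. ∎

*Proof of Lemma B5:* For each pair $(n,H)$ with $n\ge n_0$ and $H\in\{1,2\}$, put $r=r_n$ and define $A>0$ by

$$\beta K^2A^{-2\alpha}\sum_{k\ge0}(1+r^2)^{-2\alpha k}=Hr^{12}.$$

Then $A^{-\alpha}$ is comparable to $r^7$, and $A\ge cr^{-7}$. *Reserve* for this pair one even integer from each window $[A(1+r^2)^k,A(1+r^2)^{k+1})$, $k\ge0$.

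Treating the pairs in lexicographic order, we can make all the reservations distinct. Indeed, a window contains at least $cr^{-5}$ even integers. There are at most $2n=2r^{-4}$ earlier pairs. Each has reserved at most two integers in this window, since its own windows have an endpoint ratio at least $1+r^2$.

Now let a pointer $m$ run through $1,2,\ldots$. It outputs $K/m^\alpha$, unless $m$ is reserved for a pair whose block has not yet been output. In that case the rate is withheld. The initial segment ends at an odd $m$ with $K/m^\alpha\le r_{n_0}^{M+4}$.

To output the block of $(n,H)$, stop the pointer and release the rates withheld for this pair. First list those from even-numbered windows in increasing order, then those from odd-numbered windows in decreasing order. To output a run, advance the pointer until the sum of the new rates first reaches $T_i$. This happens because odd indices are never withheld.

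Both heights are used for every $n$, so every rate is output exactly once. The initial segment does not depend on $\{i_n\}$.

We claim that $K/m^\alpha\le r^{M+4}$ whenever a block begins. This holds for the first block by construction. For a later block, the preceding run gives $\sum_{k\le m}k^{-\alpha}\ge cr^{2-M}$. The condition $N(2\alpha-1)\ge2$ implies $1-\alpha<\alpha(M-2)/(M+4)$, so

$$\sum_{k\le m}k^{-\alpha}=o\big(m^{\alpha(M-2)/(M+4)}\big).$$

Thus $m^{-\alpha}=o(r^{M+4})$. For large $n_0$, this proves the claim and (11).

The rates reserved for $(n,H)$ satisfy (13), by the choice of $A$. Those beyond the pointer are absent from the block, but their squares sum to $O(r^{2M+6})$. So the block also satisfies (13). All blocks together have sum $O(\sum n^{-5/4})<\infty$, and the remaining rates decrease.

Outside the blocks, consecutive indices differ by at most two. Inside a block they differ by a factor at most $(1+r^2)^3$, and its first and last indices are within the same factor of the pointer. Therefore $\eta_m/\eta_{m+1}\to1$. ∎

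*Proof of Theorem B:* Use the training set of Section III-B. Let $\beta=b_\pi(w_z)>0$ for the order selected in Lemma B1, and take $n_0$ large. No condition on $n_0$ below involves $z_\pm$.

We select $i_n$ by Riemann's rule. Put

$$\bar z_{n_0}=0,\qquad\bar z_{n+1}=\bar z_n+D_{i_n}(\bar z_n)/n.$$

Use $i_n=2$ until $\bar z_n>z_+$, then $i_n=1$ until $\bar z_n<z_-$, and repeat. The maps $z\mapsto z+D_i(z)/n$ are increasing and preserve $[-\delta,\delta]$. Each passage ends, because $D_2>0$ on $[-\delta,z_+]$, $D_1<0$ on $[z_-,\delta]$, and $\sum1/n=\infty$. Since the increments tend to zero, the limit set of $\{\bar z_n\}$ is $[z_-,z_+]$. Take the rearrangement that Lemma B5 gives for this sequence $\{i_n\}$.

Let $\mathcal O$ be the nonempty open set of points at rest in channel 0 at scale $r=r_{n_0}$ with $|z|<\delta/4$ and $|\rho-r|<r^{5/3}$. Suppose that the weights lie in $\mathcal O$ after the initial segment. By (13), each block satisfies (10). We show inductively that the four groups of rates with index $n$ form stages $0\to i_n\to0$, and that their starting point satisfies

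$$|\rho_n-r_n|<r_n^{5/3},\qquad|z_n-\bar z_n|\le\delta/2.\tag{27}$$

If this point is at rest in channel 0 and satisfies (27), Lemmas B3 and B4 show that the first stage ends at rest in channel $i_n$. So they apply to the second stage as well. With $r=r_n$, they give

$$\begin{aligned}
\rho_{n+1}&=\rho_n+r^2\big[(\rho_n/r)^M-(\rho_n/r)^{M+1}\big]+O(r^3)\\
&=r+(1-r)(\rho_n-r)+O(r^3),\\
z_{n+1}&=z_n+D_{i_n}(z_n)/n+O(n^{-9/8}).
\end{aligned}$$

Since $r_n-r_{n+1}=O(r^5)$,

$$|\rho_{n+1}-r_{n+1}|\le r^{5/3}-r^{8/3}+Cr^3<r_{n+1}^{5/3}.$$

Since $D_1',D_2'\le-c$,

$$|z_{n+1}-\bar z_{n+1}|\le(1-c/n)|z_n-\bar z_n|+Cn^{-9/8}.\tag{28}$$

This difference is at most $\delta/4+C\sum_{n\ge n_0}n^{-9/8}\le\delta/2$. As $r_n^{13}<r_{n+1}^{12}$, the new point is at rest in channel 0 at scale $r_{n+1}$. The induction is complete.

Inequality (28) also gives $z_n-\bar z_n\to0$, because $\sum1/n=\infty$ and the errors are summable. All weights in the two stages with index $n$ lie within $O(r_n)$ of $w_{z_n}$. So the weights are bounded and have the stated limit set.

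Let $\mathcal W$ be the preimage of $\mathcal O$ under the initial segment. It is open and independent of $z_\pm$. To see that it is nonempty, it suffices to show that each step $w\mapsto w-\eta\nabla E_j(w)$ is onto. By (A1), $\|\nabla_\omega E_j\|\le C$ and $\|\nabla_VE_j\|\le C\|\omega\|$. Given $\bar w$, the map $w\mapsto\bar w+\eta\nabla E_j(w)$ therefore preserves the set

$$\{\|\omega-\bar\omega\|\le C_1,\ \|V-\bar V\|\le C_2\}$$

if first $C_1$ and then $C_2$ are taken large. Brouwer's theorem gives a fixed point, which is a preimage of $\bar w$.

For random reshuffling, let $\beta$ instead be the average in Lemma B1, and make the same definitions. With positive probability, all epochs of the initial segment use the fixed order, and the weights reach $\mathcal O$. Only the last condition in (10) now requires proof.

Conditionally on the past before a block, the variables $b_\pi(w_{z_0})$ of its epochs are independent and uniformly bounded, with mean $\beta$. By (13), $\sum\eta^4=O(r^{26})$. Hoeffding's inequality [17] gives

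$$\Pr\Big\{\Big|\sum\eta^2\big(b_\pi(w_{z_0})-\beta\big)\Big|>r^{38/3}\Big\}\le2\exp\Big(-\frac{cr^{76/3}}{r^{26}}\Big)=2e^{-cn^{1/6}}.$$

For large $n_0$, these bounds sum over all blocks to less than $1/2$. With positive probability, then, every block satisfies (10), and the preceding argument applies. ∎

## V. Conclusion

We have shown that strong convergence of online BP training depends on the order of the learning rates. A network with two hidden neurons realizes arbitrary polynomial degeneracies on two-class data. For one such error function, postponing a summable family of the rates $K/m^\alpha$ makes the weights converge to any chosen point of an arc, or oscillate over any chosen compact subarc. Thus analyticity and (A1)–(A3) do not suffice, and a strong convergence theorem needs a further condition on the data or an order-dependent condition such as (1).

Three questions remain open: which permutations preserve strong convergence for all training sets; how few inputs and examples a counterexample can have; and whether (A1)–(A3) imply strong convergence for analytic sigmoids when one limit point of the weights is a local minimizer.
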